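# A Sharp Threshold for Spurious Neighbors in PC-style Local Causal Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controlled direct effect can be identified by learning the causal graph around the outcome only. The LocPC algorithm of Loranchet and Assaad does this by running the PC algorithm from the outcome, at the price of temporarily keeping some non-neighbors, called spurious neighbors. These are expected to be rare. We determine how many there are in an Erdős–Rényi DAG with $n$ nodes. They appear at mean degree $\frac12\ln n-\ln\ln n$, with a Poisson limit law. Above a second threshold, still below $\ln n$, almost every descendant of the target is spurious. As a consequence, localizing PC can make it far more expensive. At mean degree $\gamma\ln n$ with $\gamma>1/2$, PC learns the whole essential graph with $\exp(O(\ln^2 n))$ conditional independence tests, whereas LocPC spends $\exp(n^{\Omega(1)})$ tests on its first node.

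## 1 Introduction

Estimating a controlled direct effect (CDE) requires knowing the parents of the outcome. For instance, a study of the direct effect of a drug on blood pressure may draw on thousands of recorded variables, of which only a few act directly on blood pressure. The PC algorithm (Spirtes et al., 2000) learns the essential graph over all these variables from conditional independence (CI) tests. Local causal discovery aims to avoid most of this work.

Loranchet and Assaad (2025) study the most direct localization of PC. Their algorithm, **LocPC**, tests the target $Y$ against each other variable, conditioning only on variables still attached to $Y$. Some non-neighbors survive this step and are removed at a later hop. The authors call them *spurious neighbors*, relate them to descendant inducing paths, and argue from the intricacy of these paths that they should be rare. On Erdős–Rényi DAGs of mean degree two, their algorithm **LocPC-CDE** uses fewer tests than PC.

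In this paper, we ask how many spurious neighbors a typical target has, and what they cost. We answer this question in the same random graph model, for mean degrees $1\le c=o(n)$. For a target at relative position $y$ in the causal order, the results are as follows.

| Above mean degree | With high probability |
|---|---|
| $\frac12\ln n-\ln\ln n$ | the target has spurious neighbors |
| $\frac12\ln n-\frac12\ln\ln n$ | LocPC performs superpolynomially many tests at hop zero |
| $\frac12\ln n$ | this number exceeds every fixed power of the number used by PC |
| $\frac1{1+y}\ln n$ | almost every descendant of the target is spurious |

The first, second and fourth lines are sharp thresholds. The cause is the order in which variables are discarded. To separate a descendant from $Y$, one often has to condition on a non-descendant, but non-descendants are easier to separate from $Y$ and are removed first.

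Section 2 reviews related work, and Section 3 fixes the setting. Section 4 counts spurious neighbors, Section 5 derives their cost, and Section 6 concludes. The proofs are in Appendix A.

## 2 Related Work

One-sided neighbor searches include MMPC (Tsamardinos et al., 2006), HITON-PC (Aliferis et al., 2010) and PC-simple (Bühlmann et al., 2010). It has long been known that such searches can retain non-adjacent descendants, and that a second search from the other endpoint removes them (Tsamardinos et al., 2006; Peña et al., 2007). Schubert et al. (2026) show that the same problem makes several recent algorithms unsound, and repair it using the Markov blanket. Loranchet and Assaad (2025) bound the cost of LocPC in terms of the number of potential spurious neighbors. To our knowledge, no earlier work determines how many arise in a random DAG.

For global discovery, Sondhi and Shojaie (2019) exploit the structure of random networks to accelerate PC. Feigenbaum et al. (2023) show that PC is either imprecise or exponentially slow when the edge probability is bounded away from zero. Franquesa Monés et al. (2026) bound the number of tests in terms of the undirected cliques of the essential graph. The failure found here is caused by localization itself, and it already occurs at edge probability of order $\ln n/n$.

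Our random DAG is that of Barak and Erdős (1984). Its descendant sets were analyzed by Simon et al. (1993) and by Pittel and Tungol (2001), who found a transition at mean degree $\ln n$. We borrow from this literature the description of a descendant set by geometric waiting times. The size estimates in Lemma 4 are also of this known kind.

## 3 Preliminaries

Let $\mathcal G$ be a DAG on $\mathbb V=\{1,\dots,n\}$. We write $Pa$, $Ch$, $Ne$, $An$ and $De$ for parents, children, neighbors, ancestors and descendants. Every node is its own ancestor and descendant. A *trek* is a path without colliders, possibly a single node. Two nodes are joined by a trek exactly when they have a common ancestor.

We use the moralization criterion (Lauritzen et al., 1990). It states that $\mathbb Z$ $d$-separates $Y$ and $B$ if and only if it separates them in the undirected graph obtained by restricting $\mathcal G$ to $An(\{Y,B\}\cup\mathbb Z)$ and joining nodes with a common child. Throughout, CI tests return the true $d$-separations.

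At hop zero, LocPC starts from $\mathbb C_{-1}=\mathbb V\setminus\{Y\}$. In round $s=0,\dots,n-2$, it computes
$$
\mathbb C_s=\{B\in\mathbb C_{s-1}:\text{ no }\mathbb Z\subseteq\mathbb C_{s-1}\setminus\{B\}\text{ with }|\mathbb Z|=s\ d\text{-separates }Y\text{ and }B\}.
$$
The spurious neighbors are $SNe(Y)=\mathbb C_{n-2}\setminus Ne(Y)$. We include round zero, as do Algorithm 1 and the examples of Loranchet and Assaad (2025), although their displayed recursion starts at $s=1$.

In the random DAG, each edge $i\to j$ with $i<j$ is present independently with probability $p=c/n$. We always assume that $c\ge1$ and $p\to0$. The target is the node $Y=yn+O(1)$, where $y\in(0,1)$ is fixed. We set
$$
\lambda=\frac{(1-y)\,c^2e^{2c}}{4n},\qquad \tau=\lim_{n\to\infty}\frac{\ln n}{c}.
$$
Statements involving $\tau$ assume that this limit exists. "With high probability" (whp) means with probability tending to one, and $O_P$, $o_P$ denote orders in probability. Constants may depend on $y$ and $\tau$.

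## 4 Characterization of the Number of Spurious Neighbors

A node survives if some variable needed to separate it is discarded before the conditioning sets become large enough. The following notion captures both the variables needed and the size needed.

**Definition 1 (Link).** Let $B\in De(Y)$ be neither $Y$ nor a child of $Y$. A *link* for $B$ is a trek that avoids $Y$ and $B$ and has one end in $Pa(B)$. Its other end is a parent of $Y$ or a parent of some $A\in Ch(Y)\cap An(B)$.

**Proposition 1 (Survival criterion).** *If $B$ has $k\ge1$ node-disjoint links, and one of them is disjoint from $\mathbb C_{k-1}$, then $B\in SNe(Y)$.*

The case $k=1$ is the mechanism behind the classical examples. It accounts for the first spurious neighbors to appear.

**Theorem 1 (Appearance of spurious neighbors).**

1. *For every $c$, $\mathrm E|SNe(Y)|=O(\lambda)$.*
2. *If $c=\frac12\ln n-\ln\ln n+x+o(1)$ with $x$ fixed, then $|SNe(Y)|$ converges in distribution to a Poisson variable of mean $(1-y)e^{2x}/16$.*

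At constant mean degree, the expected number is thus $O(1/n)$, which confirms the expectation of Loranchet and Assaad in that regime.

Having a spurious neighbor is not a monotone property. As edges are added, more variables become dependent on $Y$ and remain available for conditioning after round zero. One might therefore expect spurious neighbors to disappear again in denser graphs. The next theorem shows that they do not. Its second item uses Proposition 1 with $k$ of order $c$.

**Theorem 2 (Abundance of spurious neighbors).**

1. *If $1+y<\tau\le2$ and $\lambda\to\infty$, there is a constant $\kappa>0$ such that $|SNe(Y)|\ge\kappa\lambda$ whp.*
2. *If $0\le\tau<1+y$, then $|SNe(Y)|/|De(Y)|\to1$ in probability. If moreover $\tau<1-y$, then $|SNe(Y)|/n\to1-y-\tau$ in probability.*
3. *For every $0\le\tau<2$, with the convention $1/0=\infty$,*
$$
\frac{\ln|SNe(Y)|}{\ln n}\longrightarrow\min\Big\{\frac2\tau-1,\ \frac{1-y}\tau,\ 1\Big\}\quad\text{in probability.}
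$$

For $1+y<\tau<2$, the exponent in item 3 is smaller than the exponent $(1-y)/\tau$ of $|De(Y)|$. The proportion of spurious descendants therefore jumps from zero to one at $\tau=1+y$.

**Corollary 1 (Sharp threshold).** *The probability that $SNe(Y)\ne\emptyset$ tends to $0$ if $c-\frac12\ln n+\ln\ln n\to-\infty$, and to $1$ if this quantity tends to $+\infty$.*

The nodes constructed for item 1 of Theorem 2 cannot be separated from $Y$ by any subset of $\mathbb C_0$. That lower bound thus holds for every one-sided search that never conditions on a variable marginally independent of $Y$, including the first phase of MMPC.

## 5 Cost of Local Causal Discovery for Identifying a CDE

Let $N_{\rm loc}$ be the number of CI tests performed by LocPC at hop zero. Let $N_{\rm PC}$ be the number performed by PC on the whole graph. A surviving node is tested against every subset of the other survivors. A target with a spurious neighbor also has a child, so
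$$
N_{\rm loc}\ge2^{|SNe(Y)|}.\tag{1}
$$
PC instead searches from both endpoints and stops by round $\Delta$, the maximum degree (Spirtes et al., 2000). Hence
$$
N_{\rm PC}\le n^2\sum_{s\le\Delta}\binom ns.\tag{2}
$$

**Theorem 3 (Complexity of LocPC on random DAGs).**

1. *If $c-\frac12\ln n+\frac12\ln\ln n\to-\infty$, then $N_{\rm loc}\le n^{\lceil6/(1-y)\rceil+2}$ whp.*
2. *If $c-\frac12\ln n+\frac12\ln\ln n\to+\infty$, then $\ln N_{\rm loc}/\ln n\to\infty$ in probability.*
3. *If $c-\frac12\ln n\to+\infty$, then $\ln N_{\rm loc}/\ln N_{\rm PC}\to\infty$ in probability.*

*In particular, for $c=\gamma\ln n$ with fixed $\gamma>1/2$, whp*
$$
N_{\rm PC}\le\exp(O(\ln^2n))\qquad\text{and}\qquad N_{\rm loc}\ge\exp\big(n^{\min\{2\gamma-1,\ \gamma(1-y),\ 1\}-o(1)}\big).
$$

LocPC-CDE completes hop zero before it retests any edge or checks any stopping criterion. The lower bounds therefore apply to it, whether or not the CDE is identifiable. Capping the size of the conditioning sets reduces the number of tests, but it leaves every spurious neighbor in place to be visited at hop one.

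## 6 Conclusion

We located the thresholds at which spurious neighbors appear, make LocPC superpolynomial, and account for almost all descendants of the target. All three occur at logarithmic mean degree. Removing spurious neighbors at a later hop corrects the skeleton, but their cost has already been paid by then.

The results are asymptotic and assume perfect CI information, and we have not studied finite samples. Our polynomial upper bound concerns hop zero only, and we do not locate the exact point at which LocPC and PC have equal cost. The lower bounds do not apply to methods that search for separating sets within a Markov blanket.

## References

- Aliferis, C. F., Statnikov, A., Tsamardinos, I., Mani, S., and Koutsoukos, X. D. (2010). Local causal and Markov blanket induction for causal discovery and feature selection for classification, Part I. *JMLR* 11.
- Barak, A. B., and Erdős, P. (1984). On the maximal number of strongly independent vertices in a random acyclic directed graph. *SIAM J. Algebraic Discrete Methods* 5.
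- Bühlmann, P., Kalisch, M., and Maathuis, M. H. (2010). Variable selection in high-dimensional linear models: partially faithful distributions and the PC-simple algorithm. *Biometrika* 97.
- Feigenbaum, I., et al. (2023). On the unlikelihood of d-separation. arXiv:2303.05628.
- Franquesa Monés, M., Zhang, J., and Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.
- Lauritzen, S. L., Dawid, A. P., Larsen, B. N., and Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks* 20.
- Le Cam, L. (1960). An approximation theorem for the Poisson binomial distribution. *Pacific J. Math.* 10.
- Loranchet, T., and Assaad, C. K. (2025). Local Markov equivalence for PC-style local causal discovery and identification of controlled direct effects. arXiv:2505.02781.
- Peña, J. M., Nilsson, R., Björkegren, J., and Tegnér, J. (2007). Towards scalable and data efficient learning of Markov boundaries. *Int. J. Approximate Reasoning* 45.
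- Pittel, B., and Tungol, R. (2001). A phase transition phenomenon in a random directed acyclic graph. *Random Structures & Algorithms* 18.
- Schubert, M., Claassen, T., and Magliacane, S. (2026). Local causal discovery for statistically efficient causal inference. *AISTATS*. arXiv:2510.14582.
- Simon, K., Crippa, D., and Collenberg, F. (1993). On the distribution of the transitive closure in a random acyclic digraph. *ESA*.
- Sondhi, A., and Shojaie, A. (2019). The reduced PC-algorithm: improved causal structure learning in large random networks. *JMLR* 20.
- Spirtes, P., Glymour, C., and Scheines, R. (2000). *Causation, Prediction, and Search*. MIT Press.
- Tsamardinos, I., Brown, L. E., and Aliferis, C. F. (2006). The max-min hill-climbing Bayesian network structure learning algorithm. *Machine Learning* 65.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Suppose that $B$ is removed in round $s$ by a set $\mathbb Z\subseteq\mathbb C_{s-1}$. Each link lies in $An(B)$. In the moral graph of $An(B)$, one of its ends is adjacent to $Y$ and the other to $B$. By the moralization criterion, $\mathbb Z$ meets every link. Hence $s\ge k$, and so $\mathbb Z\subseteq\mathbb C_{k-1}$. But then $\mathbb Z$ misses one of the links, a contradiction. ∎

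### A.2 Preliminary lemmas

We first give two deterministic facts about elimination.

**Lemma 1.**

(a) *Let $U\notin De(Y)\cup Pa(Y)$. If $Pa(Y)$ is partitioned into $\mathbb Z$ and $\mathbb Z'$ with $An(\mathbb Z')\cap An(\mathbb Z\cup\{U\})=\emptyset$, then $U\notin\mathbb C_{|\mathbb Z|}$. In particular, $SNe(Y)\subseteq De(Y)$.*

(b) *Let $W\in De(Y)\setminus\{Y\}$ and $B\in De(W)\setminus\{W\}$. If $B\in\mathbb C_1$, there is a directed path to $B$ that starts in $An(W)\setminus\{W\}$ and has no other node in $An(W)$.*

*Proof.* (a) The set $An(\{Y,U\}\cup\mathbb Z)$ is the disjoint union of $\{Y\}$, $An(\mathbb Z')$ and $An(\mathbb Z\cup\{U\})$. Every edge of its moral graph lies within one of the last two sets or within $\{Y\}\cup Pa(Y)$. Thus every edge leaving $\{Y\}\cup An(\mathbb Z')$ ends in $\mathbb Z$, so $\mathbb Z$ separates $Y$ from $U$. Parents of $Y$ are never removed, so $\mathbb Z$ is available in round $|\mathbb Z|$. The last claim is the case $\mathbb Z'=\emptyset$.

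(b) Since $W\in\mathbb C_0$, some path from $Y$ to $B$ is open given $\{W\}$. Let $S$ be its last node in $An(W)$. The next edge points away from $S$, and no later node can be a collider. The rest of the path is therefore directed. As $S$ is either $Y$ or a non-collider, $S\ne W$. ∎

The expected number of directed paths from $i$ to $j>i$ is $p(1+p)^{j-i-1}$, which is at most $g(i,j):=pe^{p(j-i)}$. The expected number of treks between $i$ and $j$ is thus at most
$$
g(i,j)+\sum_{s<i}g(s,i)g(s,j)\le2p\,e^{p(i+j)}.\tag{3}
$$

We will reveal the graph in stages, and call a potential edge *fresh* until it is revealed. Which edges are revealed will always be determined by the states of the revealed edges. Fresh edges therefore remain independent, each with probability $p$.

A *forward exploration* has a set of seeds and a disjoint set of available nodes. It scans the available nodes in increasing order, and adds a node if it has a parent among the seeds or the nodes already added. A *backward exploration* is the mirror image and obeys the mirrored estimates.

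**Lemma 2 (Growth of an exploration).** *Consider a forward exploration along fresh edges, with at most $r$ unavailable nodes. For $v\le n+1$, let $K_v$ count the seeds and added nodes smaller than $v$. Let $m_v=\sum e^{p(v-s)}$, where the sum is over seeds $s<v$.*

(a) *We have $\mathrm EK_v\le m_v$ and $\mathrm EK_v^2\le2m_v^2$. With a single seed, $\mathrm EK_v^j\le j!\,m_v^j$ for every $j\ge1$.*

(b) *We have $\mathrm E[1-(1-p)^{K_v}]\ge pm_v\big(e^{-p(r+1)-np^2}-2pm_v\big)$.*

(c) *Suppose there is one seed, $c\to\infty$, and $r,\ell=o(n)$. For fixed $\eta>0$, whp the exploration has at least $\ell$ nodes once it has advanced a distance $p^{-1}\ln\ell+\eta n$.*

*Proof.* (a) At a non-seed, $K$ increases by one with conditional probability at most $pK$. This multiplies $\mathrm E[K(K+1)\cdots(K+j-1)]$ by at most $1+jp\le e^{jp}$, which gives the first and last claims. At a seed, the bounds $\mathrm EK\le m$ and $\mathrm E[K(K+1)]\le2m^2$ give $\mathrm E[(K+1)(K+2)]\le2(m+1)^2$. The second claim follows by induction.

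(b) By (a) and the inequality $1-(1-p)^K\ge pK-p^2K^2/2$,
$$
\mathrm E[1-(1-p)^{K_u}]\ge p\,\mathrm EK_u-p^2m_u^2.\tag{4}
$$
So $\mathrm EK_{u+1}\ge(1+p)\mathrm EK_u-p^2m_u^2$ at each available $u$. Iterating, and using $m_u\le e^{-p(v-u)}m_v$, we get
$$
\mathrm EK_v\ge\sum_{\text{seeds }s<v}(1+p)^{v-s-1-r}-p^2m_v^2\sum_{j\ge1}e^{-pj}\ge m_ve^{-p(r+1)-np^2}-pm_v^2.
$$
Now apply (4) at $u=v$.

(c) The number of available nodes that must be scanned to reach size $\ell$ is a sum of independent geometric variables with parameters $1-(1-p)^j$, for $1\le j<\ell$. The $j$th has mean at most $1+1/(pj)$ and variance at most $1/(pj)^2$. The sum has mean at most $\ell+(1+\ln\ell)/p$ and variance at most $2/p^2=o(n^2)$. Chebyshev's inequality gives the claim. ∎

### A.3 Proof of Theorem 1

Put $\mu=pe^{2c}/4$, so that $\lambda=(1-y)c\mu$. Call a node *witnessed* if it has a link none of whose nodes shares an ancestor with $Y$. Witnessed nodes are spurious, by Proposition 1 with $k=1$. We first bound their number from below.

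**Lemma 3.** *Let $1+y<\tau\le2$, and fix $a\in(y,\tau-1)$. Part of the graph can be revealed so that whp the following holds. The number of witnessed nodes is at least a sum of conditionally independent Bernoulli variables, whose parameters are uniformly $o(1)$ and total at least $(1-o(1))\frac{a-y}{1-y}\lambda$.*

*Proof.* **Exploration.** Reveal $Ch(Y)$, and let $A_1,\dots,A_k$ be the children not exceeding $an$. Whp $k=(a-y+o(1))c$, and we condition on such an outcome. Mark $Y$ and its children as used. Each exploration below runs on the currently unused nodes and marks those it adds.

1. For each $i$ in turn, explore forward from $A_i$. Let $\mathbb D_i$ be the set of added nodes. Afterwards, reveal all edges with head in $An(Y)$ or tail in $\mathbb M:=De(An(Y))$, and mark $\mathbb M$.
2. For each $i$ in turn, explore backward from $A_i$. Let $\mathbb U_i$ be the set of added nodes.
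3. For each $i$ in turn, explore forward from the seeds $\mathbb U_i$. Let $\mathbb T_i$ consist of these seeds and the added nodes.

All these explorations use fresh edges. Within a stage, different explorations examine different tails (stages 1 and 3) or different heads (stage 2). Stages 2 and 3 examine only tails outside $\mathbb M$ and heads outside $An(Y)$. The heads examined in stage 2 are unavailable in stage 3.

The edges from $\mathbb T_i$ to $\mathbb D_i$ are still fresh at the end. Suppose that $B\in\mathbb D_i$ has a parent in $\mathbb T_i$. That parent is joined to a parent of $A_i$ by a trek within $\mathbb T_i$. Since $\mathbb T_i$ avoids $\mathbb M$, the node $B$ is witnessed. These events are conditionally independent over all $B\in\bigcup_i\mathbb D_i$, with probabilities
$$
\pi_B=1-(1-p)^{|\mathbb T_i\cap[1,B)|}.
$$

**Sizes.** Choose $\delta>0$ with $e^{c(1+a)}\le n^{1-4\delta}$ for large $n$. By (3), $\mathrm E|\mathbb M|=O(e^{c(1+y)})$. Since $k=O(\ln n)$, Lemma 2(a) and Markov's inequality show that whp, for all $i$,
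$$
|\mathbb M|\le n^{1-2\delta},\qquad|\mathbb U_i|\le e^{ca}n^\delta,\qquad|\mathbb T_i|\le n^{1-2\delta}.
$$
While these bounds hold, at most $r=n^{1-\delta}$ nodes are used, and every exploration has $m_v\le n^{1-3\delta}$. The lower bound in Lemma 2(b) is then $(1-o(1))pm_v$, uniformly. Also $\pi_B\le pr=o(1)$.

**Total probability.** Define
$$
\psi_i=2e^{pA_i-2c}\sum_{B\in\mathbb D_i}e^{pB},\qquad
\phi_i=2e^{-pA_i}\sum_{s\in\mathbb U_i}e^{-ps},\qquad
\chi_i=\frac{\sum_{B\in\mathbb D_i}\pi_B}{\mu\psi_i\phi_i},
$$
with $\chi_i=1$ if the denominator vanishes. Reset any of these variables to $1$ if a size bound is known to have failed before its exploration starts. Whp no reset occurs.

Given everything revealed before its exploration, each variable has mean at least $1-o(1)$ and second moment $O(1)$. For $\psi_i$ and $\phi_i$, the means follow from Lemma 2(b) and the following sums over available nodes:
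$$
\sum_{B>A_i}pe^{2pB}=(1-o(1))\frac{e^{2c}}2,\qquad\sum_{s<A_i}pe^{-2ps}=\frac{1-o(1)}2.
$$
Their second moments follow from Lemma 2(a), because $\psi_i\le2e^{pA_i-c}|\mathbb D_i|$ and $\phi_i\le2e^{-pA_i}|\mathbb U_i|$. In the $i$th exploration of stage 3, we have $\sum_{B\in\mathbb D_i}pm_B=\mu\psi_i\phi_i$. Lemma 2(b) then gives the mean of $\chi_i$. Since $\pi_B\le pK_B$, Lemma 2(a) and Minkowski's inequality bound its second moment by $2$.

Take $(w_i,\xi_i)$ to be $(1,\psi_i)$, then $(\psi_i,\phi_i)$, then $(\psi_i\phi_i,\chi_i)$. In each case the weights $w_i$ are known before the stage, and $\mathrm Ew_i^2=O(1)$. The variables $w_i(\xi_i-\mathrm E[\xi_i\mid\text{past}])$ are orthogonal and have bounded second moments. Hence
$$
\sum_iw_i\xi_i\ge(1-o(1))\sum_iw_i-O_P(\sqrt k).
$$
Chaining the three inequalities gives $\sum_B\pi_B\ge(1-o_P(1))k\mu$, as required. ∎

*Proof of Theorem 1.* **Item 1.** We prove the stronger bound
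$$
\mathrm E\,|(\mathbb C_1\cap De(Y))\setminus Ch(Y)|=O(\lambda).\tag{5}
$$
Let $B$ belong to this set, and choose a directed path $Y\to A\to\cdots\to B$. Apply Lemma 1(b) with $W=A$. Let $S$ be the start of the resulting path, and let $T$ be its first later node on the chosen path. We obtain nodes $S<A<T\le B$, the edge $Y\to A$, and internally disjoint directed paths
$$
S\leadsto A,\qquad A\leadsto T,\qquad S\leadsto T,\qquad T\leadsto B.
$$
Call this a *configuration*, and call the last path, which may be trivial, its *tail*. It has type I if the path $S\leadsto A$ avoids $Y$. Otherwise it has type II, and we may take that path to end with the edge $Y\to A$.

Let $X$ count the type I configurations with trivial tail. Then
$$
\mathrm EX\le\sum_{A>Y}\ \sum_{S<A<T}p\,g(S,A)g(A,T)g(S,T)\le(n-Y)p^4\sum_{S,T}e^{2p(T-S)}\le(1+o(1))\lambda.\tag{6}
$$
The expected number of type II configurations with trivial tail is at most
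$$
\sum_{S<Y<T}g(S,Y)g(Y,T)g(S,T)+\sum_{T>Y}g(Y,T)^2=O(\mu).
$$
Allowing any tail multiplies each term by at most $(1+p)^{n-T}\le e^{c-pT}$. Both $\sum_Te^{2pT}$ and $\sum_Te^{c+pT}$ are of order $e^{2c}/p$, so the bounds change only by a constant factor. Since $\mu=O(\lambda)$, this proves (5).

**Item 2.** Here $\lambda\to\lambda_0:=(1-y)e^{2x}/16$ and $\mu\to0$. So whp there is no configuration of type II. We show that whp no spurious node has a configuration with a nontrivial tail.

Let $\Gamma$ be a type I configuration of a spurious node $B\ne T$. Lemma 1(b) with $W=T$ gives a directed path from some $S'\in An(T)\setminus\{T\}$ to $B$. Its first later node $v$ in $\Gamma$ lies on the tail, after $T$. Let $u$ be the first node of $\Gamma$ on a directed path from $S'$ to $T$. Then $u$ and $v$ are joined by a trek through $S'$ with no interior node in $\Gamma$. This trek shares no edge with $\Gamma$, because $\Gamma$ has no edge from a proper ancestor of $T$ to $v$.

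Write $w(\Gamma)=\sum_{z\in\Gamma}e^{pz}$, and let $e(\Gamma)$ be the number of edges of $\Gamma$. By (3), the expected number of pairs formed by a configuration and such a trek is at most
$$
2p\sum_\Gamma p^{e(\Gamma)}w(\Gamma)^2.
$$
Fix $S,A,T,B$ and drop the requirement that the four paths be disjoint. When paths are weighted by $p^{\text{length}}$ and normalized, each contains every intermediate node independently with probability $p/(1+p)$. The contribution of its interior to $w$ has second moment at most
$$
\Big(p\sum_ze^{pz}\Big)^2+p\sum_ze^{2pz}=O(e^{2c}).
$$
The nodes $Y,S,A,T,B$ contribute at most $5e^c$. By (6) and its version with tails, the expected number of pairs is $O(pe^{2c}\lambda)=O(\mu\lambda)=o(1)$. Therefore $|SNe(Y)|\le X$ whp.

A sum of independent Bernoulli variables with parameters $\pi_j$ is within total variation distance $\sum\pi_j^2$ of the Poisson law with the same mean (Le Cam, 1960). Let $\Pi$ be Poisson with mean $\lambda_0$. Applying Lemma 3 and letting $a\uparrow1$ gives, for every $j\ge1$,
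$$
\liminf\Pr(X\ge j)\ge\liminf\Pr(|SNe(Y)|\ge j)\ge\Pr(\Pi\ge j).
$$
By (6), $\sum_{j\ge1}\Pr(X\ge j)\le\sum_{j\ge1}\Pr(\Pi\ge j)+o(1)$. Fatou's lemma, applied to all terms but one, gives $\limsup\Pr(X\ge j)\le\Pr(\Pi\ge j)$. Hence $\Pr(|SNe(Y)|\ge j)\to\Pr(\Pi\ge j)$ for every $j$. ∎

### A.4 Proof of Theorem 2

We need two more lemmas. In both, $0\le\tau<2$. Let $\mathbb F$ consist of the first $f=\lceil n/\sqrt c\rceil$ nodes of $De(Y)$, or of all of them if there are fewer. Note that $f=o(n)$.

**Lemma 4.** *We have $|De(Y)|=n^{\min\{1,(1-y)/\tau\}+o_P(1)}$. If $\tau<1-y$, then $|De(Y)|/n\to1-y-\tau$ in probability. All but an $o_P(1)$ proportion of the descendants have a parent in $\mathbb F$ and are not children of $Y$.*

*Proof.* Lemma 2(a) gives
$$
\mathrm E|De(Y)\cap[1,v)|\le e^{p(v-Y)}.\tag{7}
$$
Lemma 2(c) shows that whp $|De(Y)|\ge n^\theta$ for each $\theta<\min\{1,(1-y)/\tau\}$. This proves the first claim.

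If $|\mathbb F|<f$, every descendant except $Y$ has a parent in $\mathbb F$. If $|\mathbb F|=f$, the expected number of nodes after $\max\mathbb F$ with no parent in $\mathbb F$ is at most $n(1-p)^f\le ne^{-\sqrt c}=o(f)$.

If $\tau<1-y$, Lemma 2(c) shows that whp $\mathbb F$ reaches size $f$ by position $(y+\tau+o(1))n$. All but $o_P(n)$ later nodes are then descendants. By (7), only $o_P(n)$ earlier nodes are. This proves the second claim.

Finally, $|Ch(Y)|=O_P(c)$. This is $O_P(\ln n)$ if $\tau>0$ and $o_P(n)$ if $\tau=0$, so it is negligible compared with $|De(Y)|$. ∎

**Lemma 5 (Building one trek).** *Fix $\varepsilon>0$. Let $v,v'\ge\varepsilon n$ be distinct unavailable nodes with $v+v'\ge(\tau+\varepsilon)n$. Suppose that all but $o(n)$ nodes are available, and that all edges from available nodes to available nodes or to $v,v'$ are fresh. There is a procedure that uses $o(1/p)$ available nodes, reveals only edges into these nodes or into $v,v'$, and whp finds a trek between $v$ and $v'$ through them. The bounds are uniform in $v,v'$.*

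*Proof.* Put $\alpha=v/(v+v')$, which lies in $[\varepsilon/2,1-\varepsilon/2]$. Explore backward from $v$ until there are $\lceil p^{-\alpha}\rceil$ nodes. Avoiding those, explore backward from $v'$ until there are $\lceil p^{-(1-\alpha)}\rceil$ nodes. Both sizes are $o(1/p)$.

We have $p^{-1}\ln(1/p)\le(\tau+o(1))n$. Moreover, both $v-\alpha\tau n$ and $v'-(1-\alpha)\tau n$ are at least $\varepsilon^2n/2$. By Lemma 2(c), whp both explorations finish without scanning the first $\varepsilon^2n/4$ nodes.

Each available node in that initial segment has an edge into both explored sets with probability at least $(1-o(1))p$, independently. Since $np\to\infty$, whp some node does. That node is the top of the required trek. ∎

*Proof of Theorem 2.* **Item 1** follows from Lemma 3 and Chebyshev's inequality.

**Item 2.** Set
$$
u=\max\{y,\tau-y\},\qquad t=\max\{0,\tau-u\},\qquad\beta=u+20\varepsilon.
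$$
Then $u<1$, $t\le y$ and $u+t\ge\tau$. Take $0<\varepsilon<y/20$ small enough that $\beta<1$ and, if $\tau>0$, that $\beta<y+\tau$.

*Step 1: reduction to one node.* If $\tau>0$, then (7) and Lemma 4 show that whp the descendants up to $\beta n$ number fewer than $f$ and form a vanishing proportion of $De(Y)$. In particular, they all lie in $\mathbb F$. If $\tau=0$, their proportion is at most $20\varepsilon/(1-y)+o_P(1)$.

Reveal $\mathbb F$ and all edges with tail in $\mathbb F$. If $\tau>0$, assume that $\mathbb F$ contains all descendants up to $\beta n$, an event determined by these edges. Fix a node $B>\beta n$ that has a parent in $\mathbb F$ and is not a child of $Y$. We prove that $B$ is spurious with conditional probability $1-o(1)$, uniformly. Markov's inequality, Lemma 4 and $\varepsilon\downarrow0$ then give item 2.

The revealed edges contain a directed path from $Y$ to $B$. Let $A\in\mathbb F$ be the child of $Y$ that follows $Y$ on it.

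*Step 2: the ends of the links.* Reveal the edges into $Y$, $A$ and $B$, and define two disjoint sets:

- $\mathcal P$ consists of the nodes before $Y$ that are parents of exactly one of $Y,A$, and not of $B$.
- $\mathcal Q$ consists of the nodes up to $\beta n$, outside $\mathbb F$, that are parents of $B$ but not of $Y$ or $A$.

Eligible nodes belong to $\mathcal P$ independently with probability $(2+o(1))p$. The same holds for $\mathcal Q$ with probability $(1+o(1))p$.

Let $k=\lfloor(y-t+15\varepsilon)c\rfloor$. List the $k$ largest elements of $\mathcal P$ as $P_1>\dots>P_k$, and the $k$ largest elements of $\mathcal Q$ as $Q_1<\dots<Q_k$. Apply the law of large numbers on the intervals of a fixed, arbitrarily fine grid, recalling that $|\mathbb F|=o(n)$. It shows that whp these elements exist and, uniformly in $i\le k$,
$$
\frac{P_i}n=y-\frac i{2c}+o(1),\qquad\frac{Q_i}n=u-y+t+5\varepsilon+\frac ic+o(1).\tag{8}
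$$
In particular, $P_i,Q_i\ge\varepsilon n$ and $P_i+Q_i\ge(\tau+\varepsilon)n$.

Call an index $i$ *small* if $i\le\varepsilon c$. For small $i$, both $P_i$ and $Q_i$ are at most $(u+7\varepsilon)n$, and neither is a descendant of $Y$. Indeed, $P_i<Y$. If $\tau>0$, then $Q_i\notin\mathbb F$ suffices. If $\tau=0$, then (8) gives $Q_i\le7\varepsilon n<Y$.

Given $\mathcal P$, each of its members is a parent of $A$ independently with probability $1/2$. So whp at least $\varepsilon c/3$ small indices have $P_i\in Pa(A)$.

*Step 3: a small separating set.* Let $\mathbb Z$ consist of the parents of $Y$ after $(t-8\varepsilon)n$, and let $\mathbb Z'$ consist of the other parents. Whp $|\mathbb Z|\le(y-t+9\varepsilon)c$. We claim that whp
$$
An(\mathbb Z')\cap An\big(\mathbb Z\cup\{P_i,Q_i:i\text{ small}\}\big)=\emptyset.\tag{9}
$$
If $t\le8\varepsilon$, then $\mathbb Z'$ is empty. Otherwise $t=\tau-u$ and $\tau>0$, so $c=O(\ln n)$. The two sets whose ancestors appear in (9) are disjoint, by (8) and the definition of $\mathcal Q$. They give $O(\ln^2n)$ pairs of nodes, each with sum at most
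$$
(t-8\varepsilon+u+7\varepsilon)n=(\tau-\varepsilon)n.
$$
All these nodes are non-descendants of $Y$. A trek between two of them thus avoids $\mathbb F\cup\{B\}$ and uses only fresh edges. By (3), it exists with probability at most $2pe^{c(\tau-\varepsilon)}=n^{-\varepsilon/\tau+o(1)}$. A union bound proves (9). We reveal no edges in this step.

*Step 4: many disjoint links.* Apply Lemma 5 to $(P_1,Q_1),\dots,(P_k,Q_k)$ in turn. Declare unavailable the nodes of
$$
\mathbb F\cup\{B\}\cup Pa(Y)\cup Pa(A)\cup Pa(B),
$$
together with those used for earlier pairs. Whp their total number is at most $f+O(c)+k\cdot o(1/p)=o(n)$. The required edges are fresh, because every revealed edge has its tail in $\mathbb F$ or its head among $Y,A,B$ and the nodes of earlier explorations.

Each attempt fails with conditional probability $o(1)$. By Markov's inequality, whp at most $\varepsilon c/4$ attempts fail. We obtain $k'\ge(y-t+14\varepsilon)c$ node-disjoint links for $B$. One of them, say $L$, has a small index $i$ with $P_i\in Pa(A)$.

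The link $L$ contains no parent of $Y$. Each of its nodes is an ancestor of $P_i$ or $Q_i$, so it contains no descendant of $Y$ either. By (9) and Lemma 1(a), $L$ is disjoint from $\mathbb C_{|\mathbb Z|}$. Since $|\mathbb Z|\le k'-1$, Proposition 1 shows that $B$ is spurious.

**Item 3.** The upper bound follows from Theorem 1, Lemma 1(a) and Lemma 4. For $\tau\ne1+y$, the lower bound follows from items 1 and 2 and Lemma 4.

For $\tau=1+y$, apply Lemma 3 to the subgraph on the first $\lfloor\theta n\rfloor$ nodes, where $\theta<1$ is close to one. Its parameters $y'=y/\theta$ and $\tau'=\tau/\theta$ satisfy $1+y'<\tau'<2$. Whp it has at least $n^{2\theta/\tau-1-o(1)}$ witnessed nodes. They remain witnessed in the whole graph, since later nodes change no earlier ancestor set. Now let $\theta\uparrow1$. ∎

*Proof of Corollary 1.* In the first case $\lambda\to0$, and Theorem 1 applies. In the second case $\lambda\to\infty$. Every subsequence then has a further subsequence along which $\tau$ exists and is at most $2$, and Theorem 2 applies. ∎

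### A.5 Proof of Theorem 3

**Item 1.** Here $\lambda=o(\ln n)$, and $c\le\frac12\ln n$ for large $n$. Whp $|Ne(Y)|\le0.9\ln n$ and, by Lemma 2(a), $|An(Y)|\le e^{cy}\ln n$. By (3), whp no two parents of $Y$ share an ancestor, since $pe^{2cy}\ln^2n\to0$. Reveal all edges into $An(Y)$, and condition on the last two properties, which these edges determine.

For $U\notin De(Y)\cup Pa(Y)$, let $\mathbb Z_U$ be the set of parents of $Y$ that share an ancestor with $U$. By Lemma 1(a), $U$ is removed by round $|\mathbb Z_U|$. If $U\in An(Y)$, then $|\mathbb Z_U|=1$.

For any $U\notin An(Y)$, put $\mathbb A_U=An(U)\setminus An(Y)$, and let $J_U$ count the edges from $An(Y)$ to $\mathbb A_U$. If also $U\notin De(Y)$, then $|\mathbb Z_U|\le J_U$. Indeed, for each $P\in\mathbb Z_U$, a directed path from $An(P)$ to $U$ leaves $An(Y)$ at a node of $An(P)$, and the sets $An(P)$ are disjoint.

The set $\mathbb A_U$ depends only on edges with both ends outside $An(Y)$. By Lemma 2(a), for fixed $s$ and large $n$,
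$$
\Pr(J_U\ge s)\le\frac{(p|An(Y)|)^s\,\mathrm E|\mathbb A_U|^s}{s!}\le\big(pe^{c(1+y)}\ln n\big)^s\le n^{-s(1-y)/3}.
$$
Take $s=\lceil6/(1-y)\rceil$. A union bound shows that whp $\mathbb C_s\subseteq Pa(Y)\cup De(Y)$. By (5) and Markov's inequality, whp $|\mathbb C_s|\le\ln n$.

Rounds $0$ to $s$ use at most $2n^{s+1}$ tests. The later rounds use at most $|\mathbb C_s|2^{|\mathbb C_s|}\le n\ln n$. The total is at most $n^{s+2}$.

**Items 2 and 3.** By passing to subsequences, we may assume that $\tau\in[0,2]$ exists. If $\tau=2$, then $\lambda/\ln n\to\infty$ under the hypothesis of item 2, and $\lambda/\ln^2n\to\infty$ under that of item 3. By (1) and Theorem 2, whp
$$
\ln N_{\rm loc}=\begin{cases}\Omega(\lambda)&\text{if }\tau=2,\\ n^{\Omega(1)}&\text{if }0<\tau<2,\\ \Omega(n)&\text{if }\tau=0.\end{cases}
$$
This proves item 2.

In item 3, we have $c\ge\frac12\ln n$ for large $n$. Chernoff's bound gives $\Pr(\Delta\ge6c)\le n(e/6)^{6c}\to0$. By (2), whp $\ln N_{\rm PC}=O(\ln n+c\ln(n/c))$. This is $O(\ln^2n)$ if $\tau>0$ and $o(n)$ if $\tau=0$, which proves item 3. The final display of the theorem follows from this bound, (1), and item 3 of Theorem 2. ∎

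## Appendix B: About Spurious Neighbors and Descendant Inducing Paths

Loranchet and Assaad (2025) define a *descendant inducing path* (DIP) from $Y$ to a non-neighbor $B$ by two conditions. First, its colliders are exactly the neighbors of $Y$ on it. Second, in the sequence formed by $Y$, the colliders and $B$, each node descends from the previous one.

Every spurious neighbor constructed above ends a DIP with one collider, namely $Y\to A$ followed by the distinguished link and an edge into $B$. Our lower bounds therefore also apply to the number of DIP endpoints, which enters the exponent of their complexity bound.

Their Theorem 1 states that every spurious neighbor ends a DIP. We did not use it for our upper bounds, because it fails for the DAG with edges
$$
C\to P,\quad S\to P,\quad P\to Y,\quad Y\to A,\quad C\to A,\quad A\to B,\quad S\to B.
$$

No node is removed in round zero. In round one, $\{P\}$ separates $C$ and $S$ from $Y$. The node $B$ survives that round, since no single node blocks both $Y\to A\to B$ and $Y\leftarrow P\leftarrow S\to B$. In round two, the only conditioning set for $B$ is $\{P,A\}$, and it opens the path
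$$
Y\to A\leftarrow C\to P\leftarrow S\to B.
$$
So $B$ is spurious. This is the only path from $Y$ to $B$ whose second node is a collider, and it is not a DIP because $P\notin De(A)$. Lemma 1(b) provides the necessary condition that we use instead.
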